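# SHARP BOUNDS FOR THE SMALLEST HESSIAN EIGENVALUE IN SMOOTH EXACT REFORMULATIONS OF INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

Consider a family of minimization problems in which one inequality constraint becomes active, in the generic way, as a parameter $p$ passes zero. Suppose that it is converted into an unconstrained family, with any number of auxiliary variables, whose local minima stay in a compact set and all give the solution. We determine how slowly the smallest Hessian eigenvalue at the worst of these minima can tend to zero. Smoothness is understood jointly in the variables and $p$.

If the optimal value is preserved and the Hessian is $\alpha$-Hölder continuous, the best order is $|p|^{2\alpha/(1+\alpha)}$. Thus the order $|p|$ of Mårtensson's generalized Lagrangian cannot be improved by a value preserving function with Lipschitz Hessian. If the value need not be preserved, the best order for $C^\infty$ functions is $|p|^{4/5}$. For a test problem this order is attained by a polynomial.

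## TABLE OF CONTENTS

1. Introduction
2. Conversions and their minima
3. Conversions which preserve the optimal value
4. General conversions
5. Examples and numerical aspects
6. References

## 1. INTRODUCTION.

This paper concerns the price of removing inequality constraints. The problem is to minimize $f(u)$, $u\in R^n$, subject to $h^i(u)\le 0$, $i=1,\dots,m$. The solution is denoted by $u^*$ and its multipliers by $\lambda^i$.

Two main ways to a differentiable exact penalty function are known. In the first, due to Mårtensson [1], the constraints are written $g^i(w)=h^i(u)+v_i^2=0$, where $w=(u,v)$. One then minimizes the generalized Lagrangian

$$H(w)=f+\mu^Tg+c\,g^Tg,\qquad \mu=-(g_wg_w^T)^{-1}g_wf_w. \tag{1}$$

For equality constraints this function was found independently by Fletcher [2]. It is infinitely differentiable near the solution if the data are. Its Hessian, however, becomes nearly singular when one of the *margins*

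$$\delta_i=\lambda^i+|h^i(u^*)|$$

is small. The second way, taken by Glad and Polak [3] and by Di Pillo and Grippo [4], avoids slack variables but gives discontinuous second derivatives.

The aim in [1] was a well-conditioned unconstrained problem. It is therefore natural to ask how much better than (1) any smooth function can be, whatever its form and number of variables.

In section 2 this question is made precise. A constraint becomes active as a parameter $p$ passes zero, and every local minimum of the new function $H(w,p)$ is required to give the solution. Let $\sigma(p)$ be the smallest Hessian eigenvalue over these minima. The least exponent $\theta$ for which $\sigma(p)\ge \text{const}\cdot|p|^\theta$ is possible turns out to be as follows.

| Smoothness in $(w,p)$ | Optimal value | Least exponent |
|---|---|---|
| $C^{2,\alpha}$, $0<\alpha<1$ | preserved | $2\alpha/(1+\alpha)$ |
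| $C^{2,1}$ or $C^\infty$ | preserved | $1$ |
| $C^\infty$ | unrestricted | $4/5$ |

The first two lines are proved in section 3. It is also shown there, for projection on an orthant and value preserving $C^4$ functions, that many nearly active constraints force many small eigenvalues. The third line is the main result and is proved in section 4. Section 5 contains examples and a discussion of the assumptions.

The behaviour of squared slack variables themselves is known. Ding and Wright [5] show, for nonnegativity constraints, that strict complementarity is necessary for second-order sufficiency after squaring. Ouyang, Liu, Pong and Wang [6] study the corresponding change in the Kurdyka–Łojasiewicz exponent. Theorem 2 below is only a quantitative form of [1, theorem 8].

The closest impossibility results are qualitative. Bertsekas [7] shows that exact penalties depending only on the constraint values must in general be nondifferentiable. Levin, Kileel and Boumal [8] show that a smooth parametrization creates spurious stationary points for some objective unless the tangent cones are linear spaces. We know of no earlier eigenvalue bound valid for all smooth reformulations, and of no earlier $C^\infty$ reformulation of the kind considered here with exponent below one.

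## 2. CONVERSIONS AND THEIR MINIMA.

We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Smooth means $C^\infty$, and $C^{2,\alpha}$ means that the second derivatives are locally $\alpha$-Hölder continuous. The letter $C$ denotes positive constants.

Let the problem depend on a parameter $p$ in an open set, with solution $u^*(p)$ and optimal value $V(p)$. A *conversion* is a $C^2$ function $H(w,p)$, where $w=(u,v)$ ranges over an open set $W\subset R^N$, such that

i) $H(\cdot,p)$ attains its minimum over $W$ for every $p$,

ii) one compact set $K\subset W$ contains all local minimum points for all $p$,

iii) every local minimum point has $u=u^*(p)$.

It *preserves the value* if, in addition,

iv) $H(w,p)=V(p)$ at every local minimum point.

In that case $H\ge V$ everywhere. We let $\sigma(p)$ be the infimum, over the local minimum points, of the smallest eigenvalue of $H_{ww}$.

There is no restriction on $N$. Smoothness of $H$ is always meant jointly in $(w,p)$. This is automatic when $H$ is a smooth expression in smooth data and their derivatives, as in (1). Substitutions $u=U(v,p)$ are covered by adding the term $|u-U(v,p)|^2$.

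For scalar $p$, the family has a *simple transition* at $p=0$ if

$$u^*(p)=a(p)+p_+b(p),\qquad V(p)=V_0(p)+p_-^2\,e(p), \tag{2}$$

where $a,b,V_0,e$ are smooth, $b(0)\ne0$ and $e(0)>0$. This is the usual situation under linear independence and the strong second-order condition, when one constraint becomes active at nonzero speed (a point of type 2 in [9]). Its margin is then of order $|p|$. Only (2) will be used in the proofs.

The *test problem* is

$$\text{minimize }\tfrac12|u-p|^2\quad\text{subject to } u\ge0,\qquad u,p\in R^n.$$

Here $u_i^*=(p_i)_+$, $V=\frac12\sum (p_i)_-^2$ and $\delta_i=|p_i|$. For $n=1$ it has a simple transition.

To show that a bound is sharp it is enough to treat the scalar test problem. If $H^0(u_0,v,p)$ is a conversion of that problem, then

$$V_0(p)+2e(p)H^0(u_0,v,p)+|u-a(p)-u_0b(p)|^2 \tag{3}$$

is a conversion of (2) for small $|p|$. It has the same smoothness and the same order of $\sigma$, and it preserves the value if $H^0$ does.

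**Lemma 1**

Let $p$ be scalar, and let a conversion satisfy $\sigma(p)\ge p^\theta$ for $0<p\le p_1$. Then there is a $C^1$ curve $w(p)$, $0<p\le p_1$, of local minimum points with the following property. If $w(p)\to w_0$ as $p\to0$, then $w_0$ minimizes $H(\cdot,0)$.

Proof: For $\varepsilon\le p\le p_1$ the local minimum points are described by the closed conditions $w\in K$, $H_w=0$, $H_{ww}\ge p^\theta I$. The pairs $(w,p)$ thus form a compact set. By the implicit function theorem this set is locally a $C^1$ graph over $p$. Hence the local minimum points form finitely many curves, each defined on all of $(0,p_1]$.

One of these curves gives the global minimum for a sequence $p_j\to0$. Pass to the limit in $H(w(p_j),p_j)\le H(w,p_j)$. ∎

The next lemma is the standard Lyapunov–Schmidt reduction [10].

**Lemma 2**

Let $H$ be smooth, and let $w_0$ be a local minimum point of $H(\cdot,0)$. Write $w=w_0+x+z$, with $x$ in the null space of $H_{ww}(w_0,0)$ and $z$ in its orthogonal complement. Near $(w_0,0)$ the equation $H_z=0$ has a unique smooth solution $z=Z(x,p)$. The function

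$$R(x,p)=H(w_0+x+Z(x,p),p)-H(w_0+Z(0,p),p)$$

has the following properties near the origin.

i) $R(0,p)=0$, $R(x,0)\ge0$ and $R_{xx}(0,0)=0$.

ii) The stationary points of $H(\cdot,p)$ near $w_0$ are the points $w_0+x+Z(x,p)$ with $R_x=0$.

iii) At such a point, $H_{ww}\ge sI$ with $s\ge0$ implies $R_{xx}\ge sI$, and $R_{xx}>0$ implies $H_{ww}>0$.

Proof: Since $H_{zz}>0$, the implicit function theorem gives $Z$. Differentiation gives $R_x=H_x$ and $R_{xx}=H_{xx}-H_{xz}H_{zz}^{-1}H_{zx}$. Thus

$$\xi^TR_{xx}\xi=\min_\zeta\,(\xi+\zeta)^TH_{ww}(\xi+\zeta),$$

where $\zeta$ ranges over the orthogonal complement. The assertions follow. ∎

We also need a variant of Glaeser's inequality for nonnegative functions [11].

**Lemma 3**

For the function $R$ of lemma 2,

$$R(x,0)=Q_4(x)+Q_5(x)+O(|x|^6),$$

where $Q_k$ is a form of degree $k$, $Q_4\ge0$, and

$$|Q_5(x)|\le C|x|^3\sqrt{Q_4(x)}\quad\text{for all }x.$$

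Proof: The terms of degree at most two vanish by i). Nonnegativity removes the cubic term and gives $Q_4\ge0$. For $|x|=1$ and $|s|\le s_0$ it also gives $0\le Q_4+sQ_5+Cs^2$. Hence

$$|Q_5|\le Q_4/s+Cs,\qquad 0<s\le s_0.$$

Take $s=s_0\sqrt{Q_4/A}$, where $A$ exceeds the maximum of $Q_4$ on the unit sphere. If $Q_4=0$, let $s\to0$ instead. Homogeneity gives the result for all $x$. ∎

## 3. CONVERSIONS WHICH PRESERVE THE OPTIMAL VALUE.

We begin with a bound whose constants are independent of $n$ and $N$. The eigenvalues of $H_{ww}$ at a minimum point are denoted by $\sigma_1\le\sigma_2\le\cdots$.

**Theorem 1**

Let $H$ be a value preserving conversion of the test problem. Let $w^*$ be a minimum point for $p=p^*$, with $H_{ww}>0$ and $H_{pp}\le M_2I$ there. Assume that on the closed ball of radius $\rho\le1$ about $(w^*,p^*)$ the function $H$ is defined and $C^4$, with fourth derivatives along unit vectors bounded by $M_4\ge1$.

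If $0<p_i^*\le\delta$ for at least $2j-1$ indices $i$, and $\delta\le\rho^2/(8\sqrt{M_4})$, then

$$\sigma_j\le 8M_2\sqrt{M_4}\;\delta .$$

Proof: Let $J$ consist of $2j-1$ such indices. The implicit function theorem gives local minimum points $w(p)$ for $p$ near $p^*$, with derivative $X=-H_{ww}^{-1}H_{wp}$ at $p^*$.

Consider the vectors $\pi$ supported on $J$ for which $X\pi$ is orthogonal to the first $j-1$ eigenvectors of $H_{ww}$. They form a subspace of dimension at least $j$. The orthogonal projection $P$ on it has trace at least $j$, so $P_{ii}\ge1/2$ for some $i\in J$. Let $\pi$ be the $i$-th column of $P$, normalized to length one. Then $\pi_i=\sqrt{P_{ii}}\ge1/\sqrt2$. Put

$$\xi=X\pi,\qquad r^2=1+|\xi|^2,\qquad \varphi(t)=H(w^*+t\xi,\,p^*+t\pi).$$

We have $H(w(p),p)=V(p)$, and $V(p^*+t\pi)$ is constant for small $t$. Differentiating twice gives

$$0=\varphi''(0)=\pi^TH_{pp}\pi-\xi^TH_{ww}\xi .$$

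Therefore

$$\sigma_j|\xi|^2\le M_2. \tag{4}$$

Now take $t=2\sqrt2\,\delta$, so that $p_i^*-t\pi_i\le-\delta$. If $tr\le\rho$, then $H\ge V$ and Taylor's formula give

$$\tfrac12\delta^2\le\varphi(t)+\varphi(-t)-2\varphi(0)\le\tfrac1{12}M_4r^4t^4=\tfrac{16}3M_4r^4\delta^4 .$$

Hence $r^2\ge1/(4\sqrt{M_4}\,\delta)$. If $tr>\rho$, then $r^2>\rho^2/(8\delta^2)$, and the same inequality follows from the assumption on $\delta$.

Since $1/(4\sqrt{M_4}\,\delta)\ge2$, we obtain $|\xi|^2\ge1/(8\sqrt{M_4}\,\delta)$. Insert this in (4). ∎

The generalized Lagrangian meets this bound, apart from constants and the factor two in the index. The estimate holds for general problems.

**Theorem 2**

Let $f,h$ be $C^3$, let $(u^*,\lambda)$ satisfy the Kuhn–Tucker conditions, and put $L=f+\lambda^Th$. Let $w^*=(u^*,v^*)$ with $g(w^*)=0$. Assume that at this point, for some $\beta,\gamma>0$,

i) $\|L_{uu}\|$, $\|h_u\|$ and all margins are at most $\beta$,

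ii) $g_wg_w^T\ge\gamma I$,

iii) $\xi^TL_{uu}\xi\ge\gamma|\xi|^2$ whenever $\xi$ is orthogonal to the active constraint gradients.

Order the margins increasingly. For $c\ge(2\beta+1)/(2\gamma)$ the Hessian of (1) at $w^*$ satisfies

$$\sigma_j\ge\min(1,\delta_j)/C,\qquad j=1,\dots,m,$$

where $C$ depends only on $\beta$ and $\gamma$.

Proof: Put $A=\mathrm{diag}(L_{uu},2\lambda^1,\dots,2\lambda^m)$. Write $y=y_1+y_2$, with $y_1$ in the range of $g_w^T$ and $g_wy_2=0$. The Hessian formula in [1, theorems 3 and 7] reads

$$y^TH_{ww}y=2c|g_wy_1|^2-y_1^TAy_1+y_2^TAy_2 .$$

The first two terms together are at least $|y_1|^2$.

Write $y_2=(\xi,\eta)$, so that $(h_u\xi)_i=-2v_i^*\eta_i$. Then iii) applies to $\xi$, and

$$y_2^TAy_2\ge\gamma|\xi|^2+2\sum\lambda^i\eta_i^2,\qquad \sum|h^i|\eta_i^2=\tfrac14|h_u\xi|^2\le\tfrac14\beta^2|\xi|^2.$$

With $D=\mathrm{diag}(I_n,\delta_1,\dots,\delta_m)$ it follows that

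$$y^TDy\le2y_1^TDy_1+2y_2^TDy_2\le C\,y^TH_{ww}y.$$

The minimax principle for eigenvalues completes the proof. ∎

Next we determine exactly what can be gained by asking for less smoothness.

**Theorem 3**

Let $0<\alpha\le1$ and $\theta=2\alpha/(1+\alpha)$. At a simple transition, every value preserving conversion of class $C^{2,\alpha}$ satisfies

$$\liminf_{p\to0+}\ \sigma(p)/p^{\theta}<\infty .$$

Proof: Suppose that the quotient tends to infinity, and take the curve $w(p)$ of lemma 1. Put $E=H-V_0$. For small $|p|$ we have $E\ge e_0p_-^2$ with $e_0>0$. On the curve $E=0$, so the full gradient $\nabla E=(E_w,E_p)$ vanishes there. Differentiating these two equations gives

$$w'^TE_{ww}w'=E_{pp}\le C.$$

Thus $|w'|=o(p^{-\theta/2})$. The curve has a limit $w_0\in K$, and

$$|w(p)-w_0|=o(p^{1-\theta/2})=o(p^{1/(1+\alpha)}).$$

At $(w_0,0)$ both $E$ and $\nabla E$ vanish. Let $Q$ be the full Hessian there. From $E\ge e_0p_-^2$ we get

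$$(\xi,\pi)^TQ(\xi,\pi)\ge2e_0\pi^2$$

for $\pi\le0$, and hence by symmetry for all $\pi$. The unit vector in the $p$ direction is therefore orthogonal to the null space of $Q$, and so equals $Q\zeta$ for some $\zeta$. Taylor's formula now gives

$$0=\zeta^T\nabla E(w(p),p)=p+O\big(|w(p)-w_0|^{1+\alpha}+p^{1+\alpha}\big)=p+o(p),$$

which is impossible. ∎

To attain this exponent the square of the slack variable is modified. Put

$$\psi(v,t)=v^2(v^2+t^2)^{(\alpha-1)/2},\qquad \Phi(v,t)=(t+\psi(v,t))^2,$$

with $\psi(0,0)=0$. The modification applies to any function

$$G(u)=S(u)+\sum_{i=1}^m T_i(u)_+^2$$

with smooth $S$ and $T_i$. The penalty function of [3] has this form. With its multiplier function $\mu(u)$, one takes $S=f-|\mu|^2/(4c)$ and $T_i=\sqrt c\,(h^i+\mu^i/(2c))$. For fixed $c$, $|T_i(u^*)|$ is then of the order of $\delta_i$.

**Theorem 4**

With $\alpha$ and $\theta$ as in theorem 3, the function

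$$H(u,v)=S(u)+\sum_{i=1}^m\Phi(v_i,T_i(u))$$

has the following properties.

i) It is of class $C^{2,\alpha}$, jointly in any parameters on which $S$ and $T$ depend smoothly.

ii) Its local minimum points project exactly onto those of $G$, with equal values.

iii) If at such a point $G_{uu}\ge\gamma I>0$, $\|T_u\|\le\beta$ and $0<|T_i|\le1$ for all $i$, then $\sigma_1\ge\min_i|T_i|^\theta/C$. Here $C$ depends only on $\beta$ and $\gamma$.

In particular, the exponent in theorem 3 is sharp.

Proof: The functions $t\psi$ and $\psi^2$ are smooth off the origin and positively homogeneous of degrees $2+\alpha$ and $2+2\alpha$. Hence $\Phi=t^2+2t\psi+\psi^2$ is $C^{2,\alpha}$, which proves i).

For $v>0$ we have $\psi_v\ge\psi/v>0$, and $\psi$ increases from $0$ to $\infty$. The equation $\psi(v,t)=t_-$ thus has a unique solution $v=\nu(t)\ge0$, which is continuous in $t$. The only local minimum points of $\Phi(\cdot,t)$ are $\pm\nu(t)$, and the minimum is $t_+^2$. Consequently $H\ge G$, with equality on the continuous graphs $v_i=\pm\nu(T_i(u))$. Every local minimum point of $H$ lies on such a graph. This proves ii).

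Let $-1\le t<0$. Since $\psi(|t|,t)\le|t|$, we have $\nu\ge|t|$, and therefore $|t|=\psi(\nu,t)\ge\nu^{1+\alpha}/\sqrt2$. At $v=\pm\nu$ this gives

$$\psi_v^2\ge\frac{t^2}{\nu^2}\ge\frac{|t|^\theta}{2},\qquad |\psi_t|\le\frac{t^2}{\nu^2+t^2}\le\frac12 .$$

At the point in iii), the Hessian form of $H$ on the vector $(\xi,\eta)$ is

$$\xi^TG_{uu}\xi+4\sum_{T_i>0}T_i^\alpha\eta_i^2+2\sum_{T_i<0}\big((1+\psi_t)(T_u\xi)_i+\psi_v\eta_i\big)^2 .$$

The first term controls $|\xi|^2$. The first and last terms together then control $\sum_{T_i<0}\psi_v^2\eta_i^2$. Since $\alpha\le\theta$, the form is at least $(|\xi|^2+\sum|T_i|^\theta\eta_i^2)/C$. This proves iii).

For the scalar test problem take $S=(u-p)^2/4$ and $T=-(u+p)/2$. Then $G$ is strongly convex, with minimum $p_-^2/2$ at $u=p_+$. At that point $|p|/2\le|T|\le|p|$. For $|p|<1$ we obtain a value preserving conversion with $\sigma(p)\ge|p|^\theta/C$. ∎

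## 4. GENERAL CONVERSIONS.

The bounds of section 3 come from the jump in $V''$. A minimization method, however, only has to find $u^*$. We now drop condition iv), so that only the corner of $u^*(p)$ is left to work with.

Along a curve of minima the smallest eigenvalue can be of order one, or of order $|p|^{2/3}$ as for $x^4-px$. In these two cases the curve is smooth in $p$ or in $p^{1/3}$, and it cannot reproduce the corner. The proof below shows that nothing else can happen before the exponent $4/5$, in any dimension and without any genericity assumption on $H$.

**Theorem 5**

At a simple transition, every smooth conversion satisfies

$$\liminf_{p\to0+}\ \sigma(p)/p^{4/5}<\infty .$$

Proof: Suppose that the quotient tends to infinity, and take the curve of lemma 1. Since $H_{ww}w'=-H_{wp}$, we have $|w'|=o(p^{-4/5})$. The curve therefore has a limit $w_0$, which minimizes $H(\cdot,0)$, and

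$$|w(p)-w_0|=o(p^{1/5}).$$

If $H_{ww}(w_0,0)$ were positive definite, a smooth curve of local minima would pass through $(w_0,0)$. Then $u^*$ would be smooth, contrary to (2). The null space in lemma 2 is thus nontrivial. For small $p>0$ the reduced curve $x(p)$ satisfies

$$R_x=0,\qquad R_{xx}\ge p^{4/5}I,\qquad |x|^5=o(p). \tag{5}$$

*Step 1. Rescaling.* Put

$$p=\tau^3,\qquad x=\tau y,\qquad F(y,\tau)=\tau^{-4}R(\tau y,\tau^3),\qquad Y=1+|y|.$$

Lemmas 2 and 3 give $R(x,p)=O(|x|^4+|p||x|)$. Hence $\chi(\tau)=R(\tau y,\tau^3)$ is $O(\tau^4)$ for each $y$, and

$$F(y,\tau)=\frac16\int_0^1(1-s)^3\chi^{(4)}(s\tau)\,ds .$$

This formula extends $F$ smoothly to a neighbourhood of every point $(y,0)$. While $|\tau|Y$ is small, the chain rule gives $|\chi^{(6)}|\le CY^6$, and so

$$|F_{\tau\tau}|\le CY^6 .$$

The coefficient of $\tau^5$ in $\chi$ is $Q_5(y)$ plus a quadratic form in $y$. Consequently

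$$F_\tau=Q_5(y)+O(Y^2+|\tau|Y^6). \tag{6}$$

Along the curve $y(\tau)=x(\tau^3)/\tau$, $\tau>0$, the relations (5) become

$$F_y=0,\qquad F_{yy}\ge\tau^{2/5}I,\qquad \tau^{2/5}Y\to0. \tag{7}$$

In particular $\tau Y\to0$, so the preceding estimates apply on the curve.

*Step 2. A better bound for $F_\tau$.* Since $R_x(x,p)=R_x(x,0)+O(p)$, the equation $x^TR_x=0$ and Euler's identity give

$$4Q_4(x)+5Q_5(x)=O(|x|^6+p|x|).$$

By lemma 3, $5|Q_5(x)|\le2Q_4(x)+C|x|^6$. Together with (5) this yields $Q_4(x)\le Cp|x|$, that is, $Q_4(y)\le C|y|$. A second use of lemma 3 gives

$$|Q_5(y)|\le CY^{7/2}.$$

By (7), $\tau Y^6=o(Y^{7/2})$. Thus (6) and the bound for $F_{\tau\tau}$ show that along the curve

$$|F_\tau|+\tau|F_{\tau\tau}|\le CY^{7/2}. \tag{8}$$

*Step 3. The rescaled curve converges.* Differentiation of $F_y=0$ gives $F_{yy}y'=-F_{y\tau}$, and hence

$$y'^TF_{yy}y'=F_{\tau\tau}-\frac{d}{d\tau}F_\tau(y(\tau),\tau). \tag{9}$$

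For large $k$ let $\tau_k=2^{-k}$ and $I_k=[\tau_k/2,\tau_k]$, and put

$$Y_k=\max_{I_k}Y,\qquad \Delta_k=\int_{I_k}|y'|\,d\tau .$$

Integrate (9) over $I_k$. By (7) and (8),

$$\tau_k^{2/5}\int_{I_k}|y'|^2\,d\tau\le CY_k^{7/2}.$$

The Cauchy–Schwarz inequality then gives

$$\Delta_k\le C\tau_k^{3/10}Y_k^{7/4}=C\big(\tau_k^{2/5}Y_k\big)^{3/4}\,Y_k. \tag{10}$$

By (7), $\Delta_k=o(Y_k)$. Since $Y_{k+1}\le Y_k+\Delta_{k+1}$, it follows that $\limsup Y_{k+1}/Y_k\le1$. In particular $Y_k=O(\tau_k^{-1/10})$.

Inserting this in (10) gives $\Delta_k=O(\tau_k^{1/8})$, which is summable. Hence $y(\tau)$ tends to a finite limit $y_0$, and $F_y(y_0,0)=0$.

*Step 4. The limit is nondegenerate.* Now $F_{y\tau}$ is bounded on the curve, so (7) gives $|y'|\le C\tau^{-2/5}$. Thus $|y(\tau)-y_0|\le C\tau^{3/5}$. Since $F$ is smooth near $(y_0,0)$,

$$F_{yy}(y_0,0)\ge F_{yy}(y(\tau),\tau)-C\tau^{3/5}I\ge(\tau^{2/5}-C\tau^{3/5})I .$$

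Choosing one sufficiently small $\tau>0$ shows that $F_{yy}(y_0,0)>0$.

*Step 5. Continuation to negative $p$.* The implicit function theorem gives a smooth curve $\hat y(\tau)$, defined for small $\tau$ of both signs, on which $F_y=0$ and $F_{yy}>0$. For $\tau\ne0$, at the point $(\tau\hat y(\tau),\tau^3)$,

$$R_x=\tau^3F_y=0,\qquad R_{xx}=\tau^2F_{yy}>0.$$

By lemma 2,

$$\hat w(\tau)=w_0+\tau\hat y(\tau)+Z(\tau\hat y(\tau),\tau^3)$$

is a local minimum point of $H(\cdot,\tau^3)$. Its $u$-component is a smooth function of $\tau$. By condition iii) and continuity, this component equals

$$a(\tau^3)+(\tau_+)^3\,b(\tau^3).$$

Since $b(0)\ne0$, this function has no third derivative at $\tau=0$. The contradiction proves the theorem. ∎

The exponent $4/5$ is attained with two auxiliary variables.

**Theorem 6**

For $|p|<1$ the polynomial

$$H(u,v_1,v_2,p)=(u+p-2v_1^5)^2+(v_2^2-v_1^3)^2+v_1^6-6pv_1 \tag{11}$$

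is a conversion of the scalar test problem on $W=R^3$. It satisfies

$$\sigma(p)\sim30\,p^{4/5}\quad(p\to0+),\qquad \sigma(p)\sim60\,|p/2|^{4/5}\quad(p\to0-).$$

By (3), the exponent in theorem 5 is therefore sharp at every simple transition.

Proof: The polynomial tends to infinity with $|w|$, so its minimum is attained. At a local minimum point, variation of $u$ and of $v_2$ separately gives

$$u=2v_1^5-p,\qquad v_2^2=(v_1^3)_+ .$$

The equation $H_{v_1}=0$ then becomes $v_1^5=p$ if $v_1\ge0$, and $2v_1^5=p$ if $v_1<0$. In both cases $u=p_+$. These points stay in a compact set.

Consider the Hessian form on the vector $(\xi,\eta_1,\eta_2)$. For $p>0$, where $v_2=\pm v_1^{3/2}$, it equals

$$2(\xi-10v_1^4\eta_1)^2+8v_1^3\big(\eta_2\mp\tfrac32v_1^{1/2}\eta_1\big)^2+30v_1^4\eta_1^2 .$$

For $p<0$ it equals

$$2(\xi-10v_1^4\eta_1)^2+4|v_1|^3\eta_2^2+60v_1^4\eta_1^2 .$$

Each form is diagonal after a linear change of variables which tends to the identity as $p\to0$. For small $|p|$ the last coefficient is the smallest, which gives the stated asymptotics. ∎

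For $p>0$ the minimum of (11) is $-5p^{6/5}$, whereas $V(p)=0$. By theorem 3, a smooth conversion cannot have an exponent below one without changing the value.

## 5. EXAMPLES AND NUMERICAL ASPECTS.

First we check that (1) belongs to the class for which the bounds were proved. For the scalar test problem with $c=1$,

$$H=\tfrac12(u-p)^2+\frac{(u-p)(v^2-u)}{1+4v^2}+(v^2-u)^2 .$$

Put $z=v^2$, $s=z-p$, $g=z-u$ and $d=4z/(1+4z)$. Then

$$H=\tfrac12s^2-dsg+(\tfrac12+d)g^2 .$$

Minimization over $u$ gives $g=ds/(1+2d)$ and leaves $\frac12s^2k(z)$, where

$$k=1-\frac{d^2}{1+2d}\ge\frac23,\qquad |k'(z)|\le\frac2{(1+4z)^2}.$$

For $|p|<1/2$ we have $|sk'/2|\le1/2$. The derivative $s(k+sk'/2)$ therefore has the sign of $z-p$. The only local minima are given by $u=v^2=p_+$, and their value is $p_-^2/2$.

Thus $H$ is a smooth value preserving conversion. Its smallest eigenvalue is $4p/(1+4p)$ for $p>0$ and $2|p|$ for $p<0$. With theorem 3 this proves the second line of the table.

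Next take the test problem in $n$ variables at $p_i^*=i/(4n)$. The function (1) is a sum of $n$ copies of the function above, so $M_2$, $M_4$ and $\rho$ can be chosen independently of $n$. Its eigenvalues satisfy

$$\sigma_j=\frac{j}{n+j},\qquad j=1,\dots,n.$$

Every conversion satisfying the assumptions of theorem 1 has

$$\sigma_j\le4M_2\sqrt{M_4}\;\frac jn\qquad\text{for } j\le\frac{\rho^2n}{4\sqrt{M_4}}.$$

Within this class, with fixed constants, the whole lower end of the spectrum is therefore unavoidable. This is so although the objective has unit Hessian and the constraint gradients are orthonormal.

In the three conversions given for the test problem, the largest eigenvalue stays between positive constants. Hence $1/\sigma$ is their condition number, up to a bounded factor. Theorems 3 and 5 bound the condition number from below for any conversion whose largest eigenvalue stays away from zero.

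The main assumptions cannot simply be omitted:

- The function $G$ used for the test problem in theorem 4 is uniformly strongly convex, but it is not $C^2$.
- The function $(u-p_+)^2$ is smooth in $u$, but not in the data.
- For $|p|<1$, the polynomial $(v^2-1)^2+p(v^3-3v)+\big(u-\tfrac12p(1+v)\big)^2$ has uniformly nondegenerate local minima at $v=\pm1$. Its global minimum gives $u=p_+$, but for $p\ne0$ the other local minimum is false.

Finally, the two improved constructions differ in scope. Theorem 4 gives a formula in the problem data for any number of constraints. Theorem 6 establishes sharpness, but its extension (3) uses the two solution branches and is not a numerical method. It remains open whether a smooth formula in $f$, $h$ and their derivatives can attain the exponent $4/5$ for general problems, in particular when several coupled constraints have small margins at once.
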